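\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On the Contraction of Sequential Rademacher Complexity:\\ Lipschitz Vs.\ Convex Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a Lipschitz function can increase the sequential Rademacher complexity $\Rad_T$, the quantity that governs regret in $T$ rounds of online learning. \citet{RST15a,RST15b} proved that a class $\FF$ and a $1$-Lipschitz function $\phi$ satisfy
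\[
\Rad_T(\phi\circ\FF)\le O(\log^{3/2}T)\cdot\Rad_T(\FF),
\]
and asked whether the logarithmic factor can be removed, as it can for i.i.d.\ data. We show that it cannot, and that the optimal factor is
\[
\Theta(\log T).
\]
The proofs carry the Approximate Description Length (ADL) method to the online setting. The upper bound comes from the randomized chain of \citet{DG22}. The lower bound comes from a class in which $\phi\circ\FF$ profits from all links of this chain together, while $\FF$ profits from only a constant number of links on average.

Finally, we show that convexity halves the exponent. For convex $\phi$ the factor is $O(\sqrt{\log T\log\log T})$, and a factor of $\Omega(\sqrt{\log T})$ is necessary even for the ReLU.
\end{abstract}

\section{Introduction}

The contraction lemma of \citet{LT91} states that composing a class with a $1$-Lipschitz function does not increase its Rademacher complexity. It is the standard way to remove a loss or an activation function from a generalization bound. In online learning, the corresponding complexity measure is the sequential Rademacher complexity of \citet{RST15a,RST15b}, in which each point may depend on the earlier random signs. For the absolute loss, it equals the minimax regret up to a factor of two.

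Much of the classical theory extends to this setting, but contraction has been an exception. \citet{RST15a,RST15b} proved it by passing through covering numbers, at the price of a factor of order $\log^{3/2}T$. Their regret bound for neural networks pays this price at every layer. They left open whether it is needed.

\citet{BDR21} made substantial progress, building on the fractional covers of \citet{ABDMNY21}. They bounded the sequential Rademacher complexity by an integral of the square root of the sequential fat-shattering dimension. Under a growth condition on that dimension, they deduced a contraction inequality with no logarithm. To our knowledge, the question has remained open for general classes, with no superconstant lower bound known.

Our main contribution is a negative answer, together with the exact order of the loss: a single fixed Lipschitz function can multiply the complexity by $\Omega(\log T)$, and no Lipschitz function can do more.

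Our starting point is an idea that \citet{DG22} developed for two-layer networks, within the ADL framework of \citet{DG19}. Suppose that a quantity can be described to accuracy $2^{-k}$ with $4^k$ bits. To describe a Lipschitz function of it, choose $k$ with probability $4^{-k}$ and send only the rescaled difference between two consecutive accuracies. Each link of this chain adds a constant to both the expected length and the variance. (Randomized telescoping is also a known debiasing device in simulation, see \citealp{RG15}.) We show that every class has such descriptions along any tree, with cost measured by its own sequential complexity. We then build a class for which each link must be paid for, and analyze it by description length as well.

We also examine convex functions, such as the ReLU and the hinge loss. For them, each round takes part in only a few links, and the loss drops to $(\log T)^{1/2+o(1)}$. The same class shows that this exponent is optimal.

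\section{Preliminaries}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The logarithm $\log$ is in base $2$, and $\ln$ is natural. The Euclidean norm is $\|\cdot\|$, and $\odot$ is the coordinate-wise product. The symbols $O$, $\Omega$, $\Theta$, $\lesssim$ and $\gtrsim$ hide universal constants only. Throughout, $\epsilon=(\epsilon_1,\epsilon_2,\dots)$ is a sequence of independent uniform signs. We use Khintchine's inequality in the form $\E|\epsilon_1+\dots+\epsilon_k|\ge\sqrt{k/2}$.

\subsection{The Sequential Model}

A \emph{tree} of depth $T$ over a domain $\X$ is a sequence $x_1,\dots,x_T$ in which $x_t\in\X$ is a function of $\epsilon_{<t}=(\epsilon_1,\dots,\epsilon_{t-1})$. We call $x_t$ the query of round $t$. The (unnormalized) \emph{sequential Rademacher complexity} of a nonempty class $\FF\subset\R^\X$ is
\[
\Rad_T(\FF)=\sup_{\text{trees}}\ \E\sup_{f\in\FF}\sum_{t=1}^T\epsilon_tf(x_t).
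\]
It does not change if we negate $\FF$ or add one fixed function to all its members. For $\phi:\R\times\X\to\R$, let $\phi\circ\FF=\{x\mapsto\phi(f(x),x):f\in\FF\}$. We call $\phi$ Lipschitz, or convex, if $\phi(\cdot,x)$ has this property for every $x$. The next two facts are standard, and we include their proofs.

\begin{lemma}\label{lem:horizon}
$\Rad_m(\FF)$ is nondecreasing in $m$, and $\Rad_m(\FF)\le2\sqrt{m/T}\,\Rad_T(\FF)$ for $1\le m\le T$.
\end{lemma}
\begin{proof}
Monotonicity is Jensen's inequality. Let $k=\lfloor T/m\rfloor\ge T/(2m)$. Given a tree of depth $m$, repeat each query $k$ times and branch by the sign of the sum of the $k$ signs, breaking ties by the first of them. The branching signs are uniform and independent of the absolute values of the sums. Averaging over these absolute values inside the supremum gives $\Rad_{km}(\FF)\ge\sqrt{k/2}\,\Rad_m(\FF)$.
\end{proof}

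\begin{lemma}\label{lem:martingale}
Let $\FF$ be finite. With respect to some filtration, let $x_t$ be predictable and let $\xi_t\in[-1,1]$ be martingale differences that vanish outside a predictable set of at most $m$ rounds. Then $\E\max_{f\in\FF}\sum_t\xi_tf(x_t)\le\Rad_m(\FF)$.
\end{lemma}
\begin{proof}
For $A\in\R^\FF$ let $U_r(A)=\sup_{\text{trees}}\E\max_f[A(f)+\sum_{i\le r}\epsilon_if(x_i)]$. This function is convex, and $U_r(A)\ge\max_fA(f)$. Let $e_x=(f(x))_{f\in\FF}$. If $\xi\in[-1,1]$ has mean zero, then
\[
\E\, U_{r-1}(A+\xi e_x)\le\tfrac12U_{r-1}(A+e_x)+\tfrac12U_{r-1}(A-e_x)\le U_r(A).
\]
Hence $U_{r_t}(\sum_{i\le t}\xi_ie_{x_i})$ is a supermartingale, where $r_t$ is $m$ minus the number of rounds of the set used so far. It starts at $U_m(0)=\Rad_m(\FF)$.
\end{proof}

\subsection{Approximate Description Length}

We adapt the communication game of \citet{DG19} to a fixed tree. In a \emph{scheme}, Alice and Bob share a random variable $\rho$ that is independent of $\epsilon$. Alice sees $\rho$ and all of $\epsilon$, and sends a binary string $\mu$ before the first round. In round $t$, Bob outputs a number $h_t$ that depends only on $\mu$, $\rho$ and $\epsilon_{<t}$. In particular, he may use $x_1,\dots,x_t$. The scheme \emph{uses $\ell$ bits} if $\E|\mu|\le\ell$. A string can be made self-delimiting with $2|\mu|+2$ bits, so we concatenate messages freely.

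A short message cannot make Bob's output correlate strongly with $\epsilon$. We need this in expectation, in the spirit of \citet{RZ16}, and also uniformly over messages.

\begin{lemma}\label{lem:adl}
Consider a scheme that uses $\ell\ge1$ bits, and let $\beta_t=\E[\epsilon_t\mid\mu,\rho,\epsilon_{<t}]$. Then
\[
\E\|\beta\|^2\lesssim\ell\qquad\text{and}\qquad\E\ip{\epsilon,h}\lesssim\sqrt{\ell\cdot\E\|h\|^2}.
\]
\end{lemma}
\begin{proof}
The weights $2^{-2|\mu|-1}$ sum to one over all strings, so the entropy of $\mu$ is at most $2\ell+1$ bits. By Pinsker's inequality and the chain rule for mutual information,
\[
\tfrac12\E\|\beta\|^2\le\sum_tI(\epsilon_t;\mu,\rho\mid\epsilon_{<t})=I(\epsilon;\mu\mid\rho)\lesssim\ell .
\]
Since $\E\ip{\epsilon,h}=\E\ip{\beta,h}$, the second bound follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $T\ge2$. Suppose that Bob is deterministic, and that on message $\mu$ his output is $h(\mu)\in\{0,\pm1\}^T$. With probability at least $1-1/T$, every string $\mu$ satisfies
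\[
\ip{\epsilon,h(\mu)}\lesssim\sqrt{|\mu|+\log T}\cdot\|h(\mu)\|.
\]
\end{lemma}
\begin{proof}
For fixed $\mu$ and $\lambda$, the mean of $\exp(\lambda\ip{\epsilon,h}-\lambda^2\|h\|^2/2)$ is at most one. So for $m\in[T]$ and $z>0$ we have $\Pr(\ip{\epsilon,h}>z,\ \|h\|^2=m)\le e^{-z^2/(2m)}$. Take $z^2=2m\ln(2^{2|\mu|+1}T^2)$ and sum over $\mu$ and $m$.
\end{proof}

\subsection{Sequential Shattering}

\begin{definition}[\citealp{RST15a}]
A class $\FF$ \textbf{$\delta$-shatters} a tree $x$ of depth $d$ if there is a real-valued tree $y$ such that, for every $\epsilon\in\{\pm1\}^d$, some $f\in\FF$ has $\epsilon_t(f(x_t)-y_t)\ge\delta$ for all $t\in[d]$. The largest such $d$ is denoted $\fat_\delta(\FF)$. The empty class has dimension $-1$.
\end{definition}

A shattered tree of depth $d$ shows that $\Rad_d(\FF)\ge\delta d$. Together with Lemma \ref{lem:horizon}, this gives
\begin{equation}\label{eq:fat}
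\Rad_T(\FF)\le\sqrt T\ \text{ and }\ 4/\delta^2<T\quad\Longrightarrow\quad\fat_\delta(\FF)\le4/\delta^2 .
\end{equation}
The next lemma is a real-valued version of the prediction rule of \citet{L88}; see also \citet{RST15b}.

\begin{lemma}\label{lem:soa}
Let $V\subset\R^\X$ be finite and nonempty, $x\in\X$ and $\delta>0$. There is a prediction $y\in\R$ such that both $\{f\in V:f(x)>y+\delta\}$ and $\{f\in V:f(x)<y-\delta\}$ have a smaller $\fat_\delta$ than $V$.
\end{lemma}
\begin{proof}
Let $b$ be the largest number for which $\{f\in V:f(x)\ge b\}$ has the same dimension as $V$, and set $y=b-\delta$. The first set has a smaller dimension by the choice of $b$. If the second did not, we could join a tree shattered by it and a tree shattered by $\{f\in V:f(x)\ge b\}$ under the root $(x,y)$. Then $V$ would shatter a tree of depth $\fat_\delta(V)+1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

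\section{Results and Contributions}

We begin with the upper bounds, which need no assumption on the class.

\begin{theorem}\label{thm:upper}
Let $\FF\subset\R^\X$, let $\phi:\R\times\X\to\R$ be $1$-Lipschitz, and let $T\ge4$. Then:
\begin{enumerate}
\item $\Rad_T(\phi\circ\FF)\lesssim\log T\cdot\Rad_T(\FF)$.
\item If $\phi$ is also convex, then $\Rad_T(\phi\circ\FF)\lesssim\sqrt{\log T\,\log\log T}\cdot\Rad_T(\FF)$.
\end{enumerate}
\end{theorem}

We make three remarks. First, item 1 improves on the factor $\log^{3/2}T$ of \citet{RST15a}. The fat-shattering integral of \citet{BDR21}, combined with \eqref{eq:fat}, leads to the same order. We therefore claim only the short ADL proof of item 1, which is also the basis for item 2.

Second, item 2 concerns the complexity of the composed class. A convex \emph{loss} can be linearized in a regret analysis at no cost \citep{RST15b}, but a convex \emph{activation} inside the predictor cannot be handled in that way. Item 2 applies, for example, to every ReLU layer of a network.

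Last, in both items the factor comes from adding up the links of a chain, one per scale. One might suspect that this is wasteful, since the classical lemma avoids chaining altogether. Our main result shows that it is not.

\begin{theorem}\label{thm:lower}
There is a $1$-Lipschitz function $\phi:\R\to\R$ with the following property. For every sufficiently large $T$ there is a finite class $\FF\subset[-1,1]^\X$ on a finite domain, with $\Rad_T(\FF)>0$, such that
\[
\Rad_T(\phi\circ\FF)\gtrsim\log T\cdot\Rad_T(\FF).
\]
Moreover, for $\sigma(z)=|z|$ and for $\sigma(z)=\max\{z,0\}$, the same class satisfies
\[
\Rad_T(\sigma\circ\FF)\gtrsim\sqrt{\log T}\cdot\Rad_T(\FF).
\]
\end{theorem}

Thus the best factor in the sequential contraction lemma is $\Theta(\log T)$. The theorem also limits what metric methods can prove. Suppose that a functional $\Gamma_T$ satisfies $\Rad_T\lesssim\Gamma_T$ and does not increase under $1$-Lipschitz maps, as is the case for entropy integrals. Then for the class above, $\Gamma_T(\FF)\gtrsim\log T\cdot\Rad_T(\FF)$. So no such functional characterizes $\Rad_T$ up to constants, in contrast with the majorizing measure theorem for Gaussian processes \citep{T87}.

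%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Proof of Theorem \ref{thm:upper}}

There is nothing to prove if $\Rad_T(\FF)=\infty$. If $\Rad_T(\FF)=0$, then $\Rad_1(\FF)=0$ and $\FF$ is a single function. Otherwise, replacing $\FF$ by $\FF/c$ and $\phi(z,x)$ by $\phi(cz,x)/c$, we may assume that $\Rad_T(\FF)=\sqrt T$.

Fix a tree and a choice of $f^\epsilon\in\FF$ for each $\epsilon\in\{\pm1\}^T$. Write $f_t=f^\epsilon(x_t)$ and $f=(f_t)_{t\le T}$. For $g\in\R^T$, write $\phi(g)=(\phi(g_t,x_t))_{t\le T}$. It suffices to bound $\E\ip{\epsilon,\phi(f)}$. We discard all other functions and all points outside the tree. Now $\FF$ and $\X$ are finite, and $\Rad_T(\FF)\le\sqrt T$. Set
\[
K=\lceil\tfrac12\log T\rceil,\qquad\delta_k=4\cdot2^{-k}\quad(0\le k\le K).
\]
Then $\delta_K\le4/\sqrt T$, and \eqref{eq:fat} gives $\fat_{\delta_k}(\FF)\le4^{k-1}$. In particular, $\fat_{\delta_0}(\FF)=0$.

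The chain requires a description of $f$ to accuracy $\delta_k$ with $O(4^k)$ bits. The natural attempt, following \citet{BPS09}, is for Alice to list the rounds in which the prediction of Lemma \ref{lem:soa} fails. Naming a round costs $\log T$ bits, and this is the source of the exponent $3/2$. We let her correct Bob only on a shared random set of rounds. This plays the role of the fractional covers of \citet{ABDMNY21} and \citet{BDR21}.

\begin{lemma}\label{lem:track}
Let $\fat_\delta(\FF)\le d$ for an integer $d\ge1$, and let $p\in(0,1]$. There is a scheme that uses $O(d\log(2/p))$ bits and has $\E\,|\{t:|h_t-f_t|>\delta\}|\le pT$.
\end{lemma}
\begin{proof}
The shared randomness marks each round independently with probability $q=\min\{1,d/(pT)\}$. Bob keeps a set $V\ni f^\epsilon$, initially $\FF$, and predicts by Lemma \ref{lem:soa}. A prediction \emph{misses} if it is more than $\delta$ away from $f_t$. In a marked round, as long as the prediction misses, Alice reports on which side of it $f_t$ lies, and Bob replaces $V$ by the corresponding subset. He outputs his last prediction of the round. Each report lowers $\fat_\delta(V)$, so there are at most $d$ reports.

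Whether round $t$ begins with a miss is independent of its mark. So the expected number of such rounds is at most $d/q$, which is $pT$ if $q<1$. If $q=1$, no output misses.

Alice knows $\epsilon$ and the marks, so she can send all reports in advance. She encodes each by its side and by the number of marked rounds since the previous report. If $N$ rounds are marked, this takes $O(d\log(2+N/d))$ bits, by concavity of the logarithm. Finally, $\E N\le d/p$, and we apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:estimator}
Let $\eta\in(0,1]$. For each $0\le k\le K$ there is a scheme with output $g^k$ that uses $O(4^k\log(2/\eta))$ bits and satisfies
\[
\E\sum_t(g^k_t-f_t)^2\,\one\{|g_t^k-f_t|>\delta_k\}\le32\,\eta\,\delta_k^2\,T.
\]
The output $g^0_t$ depends on $x_t$ only.
\end{lemma}
\begin{proof}
Let $h^0_t$ be the prediction of Lemma \ref{lem:soa} for $\FF$, $x_t$ and $\delta_0$. It never misses, since $\fat_{\delta_0}(\FF)=0$. For $1\le j\le k$, let $h^j$ be given by Lemma \ref{lem:track} with $\delta=\delta_j$, $d=4^j$ and $p=\eta8^{j-k}$. The total number of bits is of order $\sum_{j\le k}4^j(\log(2/\eta)+k-j)\lesssim4^k\log(2/\eta)$.

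Let $Y^j_t=[h^j_t-\delta_j,h^j_t+\delta_j]$. Bob finds the largest $j\le k$ for which $Y^0_t\cap\dots\cap Y^j_t$ is nonempty, and outputs the midpoint of this intersection. If $f_t$ lies in all the intervals, his error is at most $\delta_k$. Otherwise, let $j\ge1$ be the first index with $f_t\notin Y^j_t$. Both $f_t$ and the output lie in $Y_t^{j-1}$, so the error is at most $4\delta_j$. The left side of the lemma is therefore at most $\sum_{j\le k}16\delta_j^2\,\eta8^{j-k}T\le32\eta\delta_k^2T$.
\end{proof}

With $\eta=1$ we get $\E\|g^k-f\|^2\lesssim4^{-k}T$. We now run the chain of \citet{DG22} on these estimators:
\begin{itemize}
\item Independently of everything else, draw $k\in[K]$ with probability $4^{-k}$, and $k=0$ with the remaining probability.
\item If $k=0$, Alice sends nothing and Bob outputs $\hat h=0$.
\item If $k\ge1$, Alice sends the messages for $g^k$ and $g^{k-1}$, and Bob outputs $\hat h=4^k(\phi(g^k)-\phi(g^{k-1}))$.
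\end{itemize}

\begin{claim}\label{clm:chain}
This scheme uses $O(K)$ bits, $\E\|\hat h\|^2\lesssim KT$, and $\E[\hat h\mid\epsilon]=\E[\phi(g^K)\mid\epsilon]-\phi(g^0)$.
\end{claim}
\begin{proof}
The expected length is $\sum_k4^{-k}\cdot O(4^k)=O(K)$. Since $\phi$ is $1$-Lipschitz,
\[
\E\|\hat h\|^2\le\sum_{k=1}^K4^k\,\E\|g^k-g^{k-1}\|^2\lesssim KT .
\]
The conditional mean is a telescoping sum.
\end{proof}

\begin{proof}[Proof of item 1]
We have $\E\ip{\epsilon,\phi(g^0)}=0$, because $g^0_t$ depends only on $\epsilon_{<t}$. By Claim \ref{clm:chain} and Lemma \ref{lem:adl},
\[
\E\ip{\epsilon,\phi(f)}\le\E\ip{\epsilon,\hat h}+\sqrt T\,\E\|f-g^K\|\lesssim K\sqrt T+\delta_KT\lesssim\sqrt T\log T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of item 2]
We first reduce to the absolute value. Let $[-M,M]$ contain all values of $\FF$. For $u\in(0,1)$, let $b_u(x)$ be the first point of $[-M,M]$ at which the right derivative of $\phi(\cdot,x)$ is at least $2u-1$, or $M$ if there is none. Comparing derivatives gives
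\[
\phi(z,x)=c(x)+\int_0^1|z-b_u(x)|\,du\qquad(|z|\le M)
\]
for some function $c$. Since $\Rad_T(\FF-b_u)=\Rad_T(\FF)$, we may assume that $\phi(z,x)=|z|$.

As $|f_t|=\sign(f_t)f_t$, it suffices to run the chain on the sign. Use Lemma \ref{lem:estimator} with $\eta=1/K$, and define
\[
s^k_t=\sign(g^k_t)\,\one\{|g_t^k|>2\delta_k\},\qquad c^k=s^k-s^{k-1},\qquad N_k=|\{t:c_t^k\ne0\}|.
\]
Call $g^k_t$ \emph{accurate} if $|g^k_t-f_t|\le\delta_k$. For each $k$, the expected number of inaccurate rounds is at most $32T/K$. If $g_t^k$ and $g_t^{k-1}$ are accurate, then $c^k_t\ne0$ forces $\delta_k<|f_t|\le6\delta_k$, which holds for at most three values of $k$. Hence
\begin{equation}\label{eq:few}
\sum_{k=1}^K\E N_k\lesssim T .
\end{equation}
Also, $s_t^k\ne\sign(f_t)$ implies $|f_t|\le2\delta_k+|g_t^k-f_t|$. Applying this at level $K$, and then at levels $k$ and $k-1$, gives
\begin{equation}\label{eq:small}
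\E\sum_t\big||f_t|-s^K_tf_t\big|\lesssim\delta_KT\lesssim\sqrt T,\qquad\E\|c^k\odot f\|^2\lesssim\delta_k^2\,(\E N_k+T/K).
\end{equation}

Fix $k\ge1$. Alice sends the messages for $g^k$ and $g^{k-1}$, together with $\lceil\log(1+N_k)\rceil$. This uses $O(4^k\log(2K))$ bits. Let $\beta$ be as in Lemma \ref{lem:adl}, and split
\[
\ip{\epsilon,c^k\odot f}=\sum_t(\epsilon_t-\beta_t)c_t^k\,f^\epsilon(x_t)+\ip{\beta,c^k\odot f}.
\]
Condition on the message and the shared randomness. Then $(\epsilon_t-\beta_t)c^k_t$ are martingale differences bounded by $4$. They vanish outside the predictable set $\{t:c^k_t\neq0\}$, and the message determines a bound on its size that is at most $\min\{T,2+2N_k\}$. By Lemmas \ref{lem:martingale} and \ref{lem:horizon}, the first term has mean $O(\sqrt{1+\E N_k})$. By Cauchy--Schwarz, Lemma \ref{lem:adl} and \eqref{eq:small}, the second has mean $O(\sqrt{\log(2K)(\E N_k+T/K)})$.

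Finally, $\E\ip{\epsilon,s^0\odot f}\le\sqrt T$ by Lemma \ref{lem:martingale}. Since $s^K=s^0+\sum_kc^k$, we conclude from \eqref{eq:small} and \eqref{eq:few} that
\[
\E\sum_t\epsilon_t|f_t|\lesssim\sqrt T+\sqrt{\log(2K)}\sum_{k=1}^K\sqrt{\E N_k+T/K}\lesssim\sqrt{TK\log(2K)}.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Proof of Theorem \ref{thm:lower}}

The values of our functions will have $\Theta(\log T)$ digits in $\{0,\pm1\}$, one for each link of the chain. The function $\phi$ erases the signs of the digits. After that, a tree can work in phases and fit all digits to the random signs in every phase.

In $\FF$ itself, the signs of the fine digits are an error-correcting encoding of the coarse digits of \emph{later} phases (Lemma \ref{lem:code}). If a fine digit correlates with $\epsilon$, then Bob can decode these later coarse digits from the past. They then have a very short description, so they cannot correlate with $\epsilon$ (Lemma \ref{lem:exclusion}). A counting argument shows that only a constant number of digits per phase contribute on average (Lemma \ref{lem:count}).

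\paragraph{The class.} In this section we use the parameters
\[
n=\lfloor\sqrt T\rfloor,\qquad K=\lfloor\tfrac1{40}\log T\rfloor,\qquad L=\lceil2\log K\rceil,\qquad P=2^L .
\]
There are $P\in[K^2,2K^2]$ \emph{phases} and $K$ \emph{levels}. Level $a\in[K]$ has length $n_a=2^{14a}n$ and amplitude $\alpha_a=2^{-7a}$. Thus $\alpha_a^2n_a=n$, and $KPn_K\le T$ for large $T$.

The functions are indexed by arrays $\omega=(\omega_{p,a})_{p\in[P],a\in[K]}$ with $\omega_{p,a}\in\{0,1\}^{n_a}$. We write $\omega_{<p}$ for all entries of the phases before $p$. For a pair $(p,a)$ and a lag $1\le m\le P-p$, let
\[
\kappa_m=(\omega_{p+m,j}\ :\ j\ge1,\ 2^{a-j}>m),
\]
which may be empty. We call $(\kappa_m)_{m\ge1}$ the \emph{key} of $(p,a)$, and $(\kappa_m)_{m\ge2^r}$ its \emph{$r$-tail}. The $0$-tail is the whole key. The number of bits in the $r$-tail is at most
\begin{equation}\label{eq:tail}
\sum_{i>r}2^i\,2^{-14i}n_a\le2^{-13r-12}n_a .
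\end{equation}

\begin{lemma}\label{lem:code}
For each $(p,a)$ there is a map from keys to sign vectors in $\{\pm1\}^{n_a}$ such that the following holds for all $r\ge0$. If two distinct keys agree at all lags $m<2^r$, then their sign vectors satisfy $\ip{s,s'}\le64^{-r}n_a/2$.
\end{lemma}
\begin{proof}
For every lag $m$ and every value of $\kappa_m$, draw an independent uniform vector $H_m(\kappa_m)\in\{\pm1\}^{n_a}$. Map a key to the coordinate-wise product of the vectors $H_m(\kappa_m)$. For two keys as in the statement, $s\odot s'$ is uniform and depends only on their $r$-tails. By Hoeffding's inequality, a given pair of tails violates the bound with probability at most $\exp(-2^{-12r-3}n_a)$. By \eqref{eq:tail}, there are at most $\exp(2^{-12r-4}n_a)$ pairs. The $r$-tail is empty unless $a\ge r+2$, and then $n_a\ge2^{14r+28}$. So the total failure probability is at most $\sum_{r\ge0}\exp(-2^{2r+24})<1$.
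\end{proof}

Let $s_{p,a}$ be the sign vector of the key of $(p,a)$, and define the \emph{digits}
\[
d_{p,a}=\omega_{p,a}\odot s_{p,a}\in\{0,\pm1\}^{n_a}.
\]
A point of $\X$ is a tuple $(p,v,u,J)$, where $p\in[P]$, $v$ is a possible value of $\omega_{<p}$, $u\in[n_K]$ and $J\subset[K]$. Let $u[a]=\lceil un_a/n_K\rceil\in[n_a]$. The class $\FF$ consists of the functions
\[
f_\omega(p,v,u,J)=\one\{v=\omega_{<p}\}\sum_{a\in J}\alpha_a\,d_{p,a}(u[a]).
\]
They take values in $[-1,1]$. They are not all equal, so $\Rad_T(\FF)>0$. On finite sums $\sum_{a\ge1}\alpha_ad_a$ with $d_a\in\{0,\pm1\}$, define
\[
\phi\Big(\sum_a\alpha_ad_a\Big)=\frac12\sum_a\alpha_a|d_a| .
\]
If two digit sequences first differ at $a$, their sums differ by at least $\frac{125}{127}\alpha_a$, and their images by at most $\frac{64}{127}\alpha_a$. So $\phi$ is well defined and $1$-Lipschitz, and it extends to a $1$-Lipschitz function on $\R$. It does not depend on $T$.

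\begin{lemma}\label{lem:large}
$\Rad_T(\phi\circ\FF)\ge\frac18K\sqrt{nPT}$ and $\Rad_T(|\FF|)\ge\frac14\sqrt K\sqrt{nPT}$, where $|\FF|=\{|f|:f\in\FF\}$.
\end{lemma}
\begin{proof}
We build the tree and $\omega$ together. In phase $p$, query $(p,\omega_{<p},u,[K])$ exactly $\lfloor T/(Pn_K)\rfloor$ times for each $u\in[n_K]$. For $a\in[K]$ and $i\in[n_a]$, let $S_{p,a,i}$ be the sum of $\epsilon_t$ over the rounds of this phase with $u[a]=i$. At the end of the phase, set $\omega_{p,a}(i)=\one\{S_{p,a,i}>0\}$. Each sum has at least $T/(2Pn_a)$ terms, so
\[
\E\sum_t\epsilon_t\phi(f_\omega(x_t))=\frac12\sum_{p,a,i}\alpha_a\,\E\max\{S_{p,a,i},0\}\ge\frac12\sum_{p,a}\alpha_an_a\sqrt{\frac T{16Pn_a}}=\frac K8\sqrt{nPT}.
\]
For the absolute value, query instead $(p,\omega_{<p},u,\{a\})$ exactly $\lfloor T/(KPn_K)\rfloor$ times for each $u$ and $a$, and form $S_{p,a,i}$ from the rounds with $J=\{a\}$. The same computation, with $T/K$ in place of $T$ and without the factor $\frac12$, gives the second bound. Both trees have depth at most $T$.
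\end{proof}

\paragraph{Short descriptions.} It remains to show that $\Rad_T(\FF)\lesssim\sqrt{nPT}$. Fix an arbitrary tree $x_t=(p_t,v_t,u_t,J_t)$. It may visit the phases in any order and try many values of $v$. Given $\epsilon$ and $\omega$, define
\[
I_p=\{t:p_t=p,\ v_t=\omega_{<p}\},\qquad m_p=|I_p|,\qquad G_{p,a}=\alpha_a\sum_{t\in I_p:\ a\in J_t}\epsilon_t\,d_{p,a}(u_t[a]).
\]
Then $\sum_t\epsilon_tf_\omega(x_t)=\sum_{p,a}G_{p,a}$ and $\sum_pm_p\le T$.

Let $\tau_p$ be the first round in $\bigcup_{p'\ge p}I_{p'}$, with $\tau_p=T+1$ if there is none or if $p>P$. These times are nondecreasing in $p$. If Bob is told them, then from round $\tau_p$ on he knows $\omega_{<p}$, since it is part of the query $x_{\tau_p}$. In particular, he can tell in round $t$ whether $t\in I_p$.

We now fix a deterministic Bob. His message begins with a \emph{header}, which lists $\tau_1,\dots,\tau_P$, indices $p,p'\in[P]$, $a,a'\in[K]$ and $0\le r\le L$, and one of the four types below. The header has $O(P\log T)$ bits. For large $T$, its length plus $6L+1+\log T$ is at most $n/P^2=4^{-L}n$. To \emph{play} a vector $z$ on $(p,a)$ means to output $z(u_t[a])$ when $t\in I_p$ and $a\in J_t$, and $0$ otherwise. A round $t$ is \emph{early} if $t<\tau_{p+2^r}$, and \emph{late} otherwise. Let $A\in\R^{n_a}$ be the vector of early sums,
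\[
A(i)=\sum\{\epsilon_t:\ t\in I_p\text{ is early},\ a\in J_t,\ u_t[a]=i\}.
\]
\begin{enumerate}
\item The message contains $\omega_{p,a}$ and the key of $(p,a)$. Bob plays $d_{p,a}$ on $(p,a)$.
\item The message contains the $r$-tail of $(p,a)$. Bob plays $d_{p,a}$ on $(p,a)$ in the late rounds only. He can do so because in these rounds he knows $\omega_{<p+2^r}$.
\item Here $1\le r<a$, and the message contains a vector $z\in\{0,\pm1\}^{n_a}$ with at most $8^{-r}n_a$ nonzero entries. Bob plays $z$ on $(p,a)$ in the early rounds only. There are at most $(2e8^r)^{8^{-r}n_a}$ such vectors, so $3\cdot4^{-r}n_a$ bits specify $z$.
\item The message contains a rank of at most $2\cdot64^r$. At the start of round $\tau_{p+2^r}$, Bob knows $A$ and $\omega_{<p+2^r}$. Each possible $r$-tail of $(p,a)$ then determines a candidate $d$ for $d_{p,a}$. He sorts the tails by decreasing $\ip{A,d}$, breaking ties lexicographically, and takes the tail of the given rank. He computes $d_{p',a'}$ from this tail and plays it on $(p',a')$ from then on.
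\end{enumerate}
In any round where his instructions cannot be carried out, Bob outputs $0$.

Fix $\epsilon$ in the event of Lemma \ref{lem:uniform} for this Bob, and fix any $\omega$. The event covers all strings, so the messages may depend on both. Consider a message of length at most $4\cdot4^{-r}n_a$ whose output $h$ is supported on $I_p$. Since $\alpha_a^2n_a=n$, it satisfies
\begin{equation}\label{eq:theta}
\alpha_a\ip{\epsilon,h}\le\theta_{p,r}:=C\,2^{-r}\sqrt{n\,m_p},
\end{equation}
where $C$ is a universal constant. Call $(p,a)$ \emph{$r$-heavy} if $G_{p,a}>2\theta_{p,r}$. A message of type 1 has at most $4n_a$ bits, so no pair is $0$-heavy.

\begin{lemma}\label{lem:exclusion}
Let $1\le r\le L$. If $(p,a)$ is $r$-heavy and $2^r\le p'-p<2^{a-a'}$, then $(p',a')$ is not $r$-heavy.
\end{lemma}
\begin{proof}
We may assume that $I_{p'}$ is nonempty, as otherwise $G_{p',a'}=0$. By \eqref{eq:tail}, inequality \eqref{eq:theta} applies to the message of type 2. So the late rounds contribute at most $\theta_{p,r}$ to $G_{p,a}$, and therefore
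\[
\alpha_a\ip{A,d_{p,a}}>\theta_{p,r}.
\]
The assumption on $p'-p$ implies $r<a$, so $8^{-r}n_a$ is an integer. Apply \eqref{eq:theta} to all messages of type 3 and take convex combinations. This gives
\begin{equation}\label{eq:spread}
\alpha_a\ip{A,z}\le\theta_{p,r}\qquad\text{for all }z\in[-1,1]^{n_a}\text{ with }\|z\|_1\le8^{-r}n_a .
\end{equation}

We now argue as in the Johnson bound for list decoding. Suppose that $2\cdot64^r$ distinct tails give candidates with $\alpha_a\ip{A,d}>\theta_{p,r}$. The average of these candidates is $z=\omega_{p,a}\odot\bar s$, where $\bar s$ is the average of their sign vectors. By Lemma \ref{lem:code},
\[
\|z\|^2\le\|\bar s\|^2\le\frac{n_a}{2\cdot64^r}+\frac{64^{-r}n_a}2=64^{-r}n_a .
\]
So $\|z\|_1\le8^{-r}n_a$, while $\alpha_a\ip{A,z}>\theta_{p,r}$. This contradicts \eqref{eq:spread}. Hence the true tail has rank below $2\cdot64^r$, and a message of type 4 lets Bob recover it at the start of round $\tau_{p+2^r}\le\tau_{p'}$. No round of $I_{p'}$ precedes this moment.

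We check that the tail determines $d_{p',a'}$. This vector depends only on entries $\omega_{p'+m,j}$ with $j\le a'$ and $0\le m<2^{a'-j}$. The lag of such an entry from $p$ satisfies
\[
2^r\le p'+m-p\le(2^{a-a'}-1)+(2^{a'-j}-1)<2^{a-j},
\]
so the entry belongs to the $r$-tail of $(p,a)$. Thus Bob plays $d_{p',a'}$ on all of $I_{p'}$. His message has at most $4^{-L}n\le4^{-r}n_{a'}$ bits, and \eqref{eq:theta} gives $G_{p',a'}\le\theta_{p',r}$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $1\le r\le L$, and let $k_{p,r}$ be the number of levels $a$ for which $(p,a)$ is $r$-heavy. Then $\sum_pk_{p,r}^2\lesssim2^rP$.
\end{lemma}
\begin{proof}
Fix $2\le k\le K$ and a residue class modulo $2^r$. Let $q_1<\dots<q_N$ be the phases $p$ in this class with $k_{p,r}\ge k$, and suppose that $N\ge1$. Let $a_l$ and $b_l$ be the largest and smallest $r$-heavy levels of phase $q_l$, so that $a_l-b_l\ge k-1$. Since $q_{l+1}-q_l\ge2^r$, Lemma \ref{lem:exclusion} gives $a_l-b_{l+1}\le\log(q_{l+1}-q_l)$. The $N-1$ gaps, together with an extra gap of $1$, sum to at most $P$. By concavity,
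\[
N(k-1)\le\sum_{l\le N}(a_l-b_l)=a_N-b_1+\sum_{l<N}(a_l-b_{l+1})\le K+N\log(P/N).
\]
One of the last two terms is at least $N(k-1)/2$, so $N\le2K/(k-1)+2^{-(k-1)/2}P$. Summing over the residue classes and over $k$, and using $K^2\le P$,
\[
\sum_pk_{p,r}^2=\sum_{k=1}^K(2k-1)\,|\{p:k_{p,r}\ge k\}|\lesssim P+2^r(K^2+P)\lesssim2^rP.\qedhere
\]
\end{proof}

The theorem now follows by summing the terms $G_{p,a}$ according to their size.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $r\in[L]$ is the least index for which $(p,a)$ is $r$-heavy, then $G_{p,a}\le2\theta_{p,r-1}=4\theta_{p,r}$. If there is no such index, then $G_{p,a}\le2\theta_{p,L}$. By Cauchy--Schwarz, Lemma \ref{lem:count} and $\sum_pm_p\le T$,
\begin{align*}
\sum_{p,a}G_{p,a}&\le4\sum_{r=1}^L\sum_pk_{p,r}\,\theta_{p,r}+2K\sum_p\theta_{p,L}\\
&\lesssim\sqrt n\,\Big(\sum_{r=1}^L2^{-r}\sqrt{2^rPT}+K2^{-L}\sqrt{PT}\Big)\lesssim\sqrt{nPT}.
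\end{align*}
This holds for every $\omega$ on the event of Lemma \ref{lem:uniform}. The complement has probability at most $1/T$, and there the sum is at most $T$. As the tree was arbitrary, $\Rad_T(\FF)\lesssim\sqrt{nPT}$.

Since $K\gtrsim\log T$, Lemma \ref{lem:large} now proves the statements for $\phi$ and for the absolute value. For $\sigma(z)=\max\{z,0\}$, the identity $|z|=2\sigma(z)-z$ gives $2\Rad_T(\sigma\circ\FF)\ge\Rad_T(|\FF|)-\Rad_T(\FF)$. This is $\Omega(\sqrt{\log T})\cdot\Rad_T(\FF)$ for large $T$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Discussion and Open Questions}

We have determined the price of Lipschitz composition in online learning. It is $\Theta(\log T)$ in general and $(\log T)^{1/2+o(1)}$ for convex functions, whereas for i.i.d.\ data there is no price. The difference comes from the order of decisions. On a fixed sample, a function can be fitted from its coarse digits to its fine ones, and signs that depend on the coarse digits are absorbed along the way. A tree can force fine digits to be chosen before the coarse digits that determine their signs.

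Description length served in both directions. In the upper bound, the randomized chain combines all scales into one short message. In the lower bound, a large correlation at one scale yields a short description at other scales. That step uses the linear form $\sum_t\epsilon_tf(x_t)$ itself, which is why it can separate $\FF$ from $\phi\circ\FF$ when covering numbers cannot.

Two questions remain. The first concerns convex functions, where our bounds differ by a factor of $\sqrt{\log\log T}$. This factor is the cost of lowering the fraction of inaccurate rounds to $O(1/K)$ in Lemma \ref{lem:estimator}, and we do not know whether it is necessary.

The second concerns depth. Theorem \ref{thm:lower} treats one composition and a specially designed class. It does not say whether the losses multiply over the layers of a network. Must the regret of $\ell_1$-bounded ReLU networks contain a power of $\log T$ that grows with their depth?

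\end{document}
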